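# Random Forest Prediction Intervals Find the Variance by Overfitting the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Hardin (2021) estimate the conditional prediction error distribution of a random forest from the out-of-bag observations that share leaves with the test point. Because CART compares only means, such estimators are widely thought to miss covariates that affect only the variance. We show that CART finds these covariates even when the mean is constant and there are polynomially many irrelevant covariates. Spurious splits leave behind an in-sample mean proportional to the conditional variance, and the tree then fits it. For CART with a large minimum leaf size, this makes the Lu–Hardin intervals asymptotically conditionally valid under additive variance functions. If every split must leave a fraction $\rho$ of the node on each side, there is a sharp threshold. A midpoint jump in the variance is found if the variance ratio exceeds $\sqrt{(1+\sqrt\rho)/(1-\sqrt\rho)}$, and missed if the ratio is smaller.

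## 1. Introduction

A useful prediction interval is wide where the response is noisy and narrow where it is not. For a random forest $\hat\varphi$, the object that determines the right width is

$$F_E(e\mid x):=\Pr(Y-\hat\varphi(X)\le e\mid X=x).$$

Lu and Hardin (2021) estimate it by weighting each out-of-bag error by how often its observation is an out-of-bag *cohabitant* of $x$, that is, lies in the same leaf. The estimate can therefore respond to a covariate only if the trees split on it.

Their simulations contain a puzzle. Following Athey et al. (2019), they explain that CART responds only to changes in the mean, and they switch to another splitting rule for a design with a variance jump. Yet in their "Parabola" design the mean is zero and one of forty covariates controls the variance, and their CART-based intervals track the true quantiles better than generalized random forests do. We ask: *when the mean is constant and most covariates are irrelevant, do the cohabitants chosen by CART have the right variance?*

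The usual reasoning says no. Every split has population gain zero, and a tree that chose covariates blindly would almost never use a relevant one. This paper shows that the answer is yes. The forest first splits on irrelevant covariates, and the selection bias from these splits is larger where the variance is larger. CART then makes the splits that it would have made had it been given the variance function as its response. We identify these splits, prove consistency of the resulting intervals, and find the exact amount of heteroscedasticity that a balance constraint hides.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 explains the mechanism informally. Section 5 states the results, Section 6 discusses their limits, and the appendix contains the proofs.

## 2. Related Work

We know of no earlier proof that squared-error splitting selects variance covariates in growing dimension. Three literatures are close to the question.

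Consistency theorems for forest estimates of conditional distributions generally assume that the relevant covariates get split. Meinshausen (2006) and Lu and Hardin (2021) fix the dimension and require each covariate to be chosen with probability bounded below. Elie-Dit-Cosaque and Maume-Deschamps (2022) and Shi et al. (2026) impose localization conditions on the leaves or weights. We derive localization from the CART criterion itself, in a regime where blind choices cannot supply it.

High-dimensional theory for CART, such as that of Chi et al. (2022) and Klusowski and Tian (2024), is driven by population gains for the mean, which all vanish here. We borrow from the latter the idea of bounding the within-node variance of an additive function by its best gain. Like Tan et al. (2024), who study lower bounds for binary covariates, we treat a root-to-leaf path as a stochastic process.

Splits on pure noise have been studied mainly for their tendency to fall near the edge of a node (Breiman et al., 1984; Ishwaran, 2015; Cattaneo et al., 2022; Xu et al., 2026). We use the classical Ornstein–Uhlenbeck description of the split criterion, found in Miller and Siegmund (1982) and Cattaneo et al. (2022). Our concern is the effect of a sequence of such splits on the splits below them.

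Our results also differ from two lines of work on heteroscedastic trees. Athey et al. (2019), Hothorn and Zeileis (2021), and Ćevid et al. (2022) change the splitting criterion, whereas we keep it. Ruth and Loughin (2016) observe in simulations that regression trees make unnecessary splits in high-variance regions. Higher variance at a single node does not explain our results: in our regime the root splits on a variance covariate with probability tending to zero.

## 3. Setup and Notation

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in[0,1]^p\times\mathbb R$, and let $(X_0,Y_0)$ be an independent test observation. Write $\sigma^2(x):=\operatorname{Var}(Y\mid X=x)$.

Each tree is grown on a bootstrap sample of size $n$, with parameters $m$, $k$, and $\rho\in[0,1/2)$. A node with $N$ in-bag observations, counted with multiplicity, is a leaf if $N<3k$. Otherwise $m$ candidate covariates are drawn uniformly without replacement. A cut is *admissible* if each child receives at least $\max\{k,\rho N\}$ in-bag observations. The tree takes the admissible cut on a candidate that most reduces the in-bag sum of squares, breaking ties in a fixed order. Thus $\rho=0$ is the forest of Breiman (2001) with minimum node and leaf sizes. Taking $\rho>0$ adds the balance condition used in Assumption 2(c) of Lu and Hardin.

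Let $\hat\varphi$ average the leaf means of $B$ trees, and let $\hat\varphi^{(i)}$ average over the trees for which observation $i$ is out of bag. Let $v_i(x)$ be proportional to the number of trees in which $i$ is an out-of-bag cohabitant of $x$, with $\sum_iv_i(x)=1$. We study the estimator that Lu and Hardin implement,

$$\hat F_E(e\mid x):=\sum_{i=1}^nv_i(x)\,\mathbf 1\{Y_i-\hat\varphi^{(i)}(X_i)\le e\}.$$

The interval $\widehat{\mathrm{PI}}_\alpha(x)$ adds its $\alpha/2$ and $1-\alpha/2$ quantiles to $\hat\varphi(x)$. We take $F_E$ conditionally on the fitted forest. Averaging over the forest gives the same limits.

For a box $A$, let $|A|$ be its volume and $V(A)$ the average of $\sigma^2$ over it.

**Definition 1.** The **variance contrast** of a cut of $A$ into $A_L$ and $A_R$, with $\pi=|A_L|/|A|$, is

$$\beta:=\sqrt{\pi(1-\pi)}\;\frac{|V(A_L)-V(A_R)|}{V(A)}.$$

Let $\beta^*(A)$ be its supremum over all cuts with $\rho\le\pi\le1-\rho$.

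The quantity $\beta^2V(A)^2$ is the population CART gain for the response $\sigma^2(X)$. The critical contrast will be

$$\beta_c(\rho):=\frac{\sqrt\rho}{1+\sqrt{1-\rho}}.$$

## 4. How Spurious Splits Reveal the Variance

This section is informal. Proposition 1 makes it precise.

Let $M_i$ be the bootstrap multiplicities, and let $A_0\supset A_1\supset\cdots$ be the nodes containing $X_0$. Let $r^d$ be the unit vector proportional to $M_i(Y_i-\bar Y_{A_d})\mathbf 1\{X_i\in A_d\}$, where bars denote in-bag means. If cutting covariate $j$ at $t$ sends an in-bag fraction $\hat t$ to the left, the *score* of the cut is

$$S_d(t):=\frac{\sum_ir_i^d\,\mathbf 1\{X_{ij}\le t\}}{\sqrt{\hat t(1-\hat t)}}.$$

CART maximizes the absolute score. Call an irrelevant covariate *fresh* if it has not yet been cut on the path, and *used* otherwise. The best fresh score is about $z:=\sqrt{2\log m}$.

Suppose that the mean is zero. A fresh cut wins because observations with large responses happen to fall on one side slightly too often. To first order, their chance of doing so is multiplied by $1+\lambda Y_i$ for some small $\lambda$. Since $\mathbb E[Y(1+\lambda Y)\mid X]=\lambda\sigma^2(X)$, the child behaves as if its regression function were $\lambda\sigma^2$.

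Let $\tau$ be the standardized mean of the node in units of $z$. A fresh cut that retains a fraction $Q$ of the node changes it by

$$\tau\ \longmapsto\ \sqrt Q\,\tau\pm\sqrt{1-Q}.$$

A relevant cut has absolute score about $|\tau|\beta z$, so it wins when $|\tau|\beta>1$. The dimension cancels from this comparison: more irrelevant covariates raise the score to be beaten, but they amplify the spurious mean by the same factor.

If $Q\le1-\rho$, the recursion can approach $1/\beta_c(\rho)$ but cannot exceed it. Without a balance constraint, a run of lopsided cuts with the same sign makes $|\tau|$ arbitrarily large.

## 5. Theoretical Results

### 5.1 The Splits

We begin with the data distribution.

**Assumption 1.** $X$ is uniform on $[0,1]^p$ and $Y=\mu+\sigma(X)W$. The function $\sigma^2$ depends only on the first $s$ covariates, called *relevant*, and takes values in $[V_-,V_+]\subset(0,\infty)$. The noise $W$ is independent of $X$ and has mean zero, variance one, a continuous distribution function, and a finite exponential moment. The quantities $s$, $\mu$, $\sigma$ and the law of $W$ are fixed.

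The constant mean leaves the population criterion with no information. Next, we let the dimension grow.

**Assumption 2.** $p=n^{\gamma+o(1)}$ and $m\ge c_0p$ for constants $\gamma>0$ and $c_0\in(0,1]$.

This allows $p\gg n$, and it includes the default $m=\lfloor p/3\rfloor$. Last, we restrict the size of the trees.

**Assumption 3.** $n/k\to\infty$, $n/k=n^{o(1)}$, and $1\le B\le n^{O(1)}$.

Each tree then has $n^{o(1)}$ nodes. A rule that chose covariates uniformly at random would use a relevant one with probability $n^{-\gamma+o(1)}$.

Write $Q_d:=|A_{d+1}|/|A_d|$ and $\omega_0:=0$. Put $\omega_{d+1}:=\sqrt{Q_d}\,\omega_d+\sqrt{1-Q_d}$ after a fresh cut, and $\omega_{d+1}:=\omega_d$ otherwise.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, and fix $\delta\in(0,1/2)$ and $K<\infty$. There are random variables $\tau_d$, with $\tau_0=0$, and a constant $c>0$ such that, with probability $1-O(n^{-c})$, the following hold at each internal node $A_d$ until $\omega_d$ first exceeds $K$.*

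*(a) The largest absolute score among fresh candidates lies in $[(1-\delta)z,(1+\delta)z]$.*

*(b) Every admissible cut on a relevant or used covariate satisfies $\big||S_d|/z-|\tau_d|\beta\big|\le\delta$.*

*(c) After a fresh cut, $\tau_{d+1}=\sqrt{Q_d}\,\tau_d+\sqrt{1-Q_d}\,u_d$ with $\big||u_d|-1\big|\le\delta$. After a relevant cut, $|\tau_{d+1}|\le|\tau_d|$.*

Used covariates have $\beta=0$, so they do not win again during this period. Our first theorem describes the relevant cuts.

**Theorem 1.** *Under Assumptions 1–3, for every $\varepsilon>0$, the following hold for a single tree with probability tending to one.*

*(a) The path of $X_0$ reaches a node $A$ with $\beta^*(A)\le\beta_c(\rho)+\varepsilon$.*

*(b) Before the first such node, every relevant cut on the path has contrast within $\varepsilon$ of the largest contrast among cuts on the candidates with $\rho\le\pi\le1-\rho$.*

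*(c) If $\rho>0$, every relevant cut in the entire tree has contrast at least $\beta_c(\rho)-\varepsilon$.*

*The first node in (a) has depth $O_P(1)$ if $\rho>0$, and depth $O_P(\log(n/k))$ if $\rho=0$.*

In the relevant coordinates, then, the tree runs population CART on $\sigma^2$ until the contrast falls to $\beta_c(\rho)$. For $\rho>0$, any fixed number of top levels is eventually unaffected by $k$. Parts (a) and (b) therefore hold in that case for every $k=o(n)$, including constant leaf sizes.

### 5.2 Consistency

Call the estimator *consistent* if $\sup_e|\hat F_E(e\mid X_0)-F_E(e\mid X_0)|\to0$ in probability. Because $F_E$ is continuous, consistency implies

$$\Pr\big(Y_0\in\widehat{\mathrm{PI}}_\alpha(X_0)\mid X_0,\ \text{training data, forest}\big)\overset{p}{\to}1-\alpha .$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\rho=0$ and $\sigma^2(x)=\sum_{j\le s}f_j(x_j)$ with each $f_j$ of bounded variation, then $\hat F_E$ is consistent.*

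*(b) If $\rho>0$ and $\beta^*([0,1]^p)<\beta_c(\rho)$, then $\hat F_E(\cdot\mid X_0)$ converges uniformly, in probability, to the unconditional distribution function of $Y-\mu$.*

*(c) Let $\rho>0$, and let $\sigma^2$ equal $V_1$ for $x_1\le1/2$ and $V_2>V_1$ otherwise. Then $\hat F_E$ is consistent if*

$$\frac{V_2}{V_1}>\sqrt{\frac{1+\sqrt\rho}{1-\sqrt\rho}},$$

*and inconsistent if the reverse strict inequality holds.*

In case (b), the weighting gains nothing over the constant-width intervals of Zhang et al. (2020). The critical ratio in (c) is about $1.26$ at $\rho=0.05$, and it is always below $1+\sqrt2$. The variance-jump example of Athey et al. (2019) has ratio $4$, so in our regime CART solves it for every $\rho$. The proof of Theorem 2 applies equally to the quantile regression forests of Meinshausen (2006).

## 6. Conclusion

Squared-error splitting can select variance covariates because it reuses the sample that it has already overfitted. A population analysis misses this effect. A balance constraint, often regarded as a technical convenience, limits it sharply.

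Our results assume a constant mean, and Theorem 2 assumes $n^{o(1)}$ leaves per tree. We have not treated unconstrained trees with small leaves. The separation between scores grows only like $\sqrt{\log p}$, and we report no simulations. The theorems therefore neither conflict with the weak detection seen by Athey et al. (2019) at moderate dimension nor show how much of the Parabola result is due to this mechanism. A natural next case is the "2D" design of Lu and Hardin, where the mean and variance depend on different covariates.

## Appendix A. Proofs of Proposition 1 and Theorems 1 and 2

Take $\mu=0$, and write $\kappa:=k/n$ and $\bar M:=n^{-1}\sum_iM_i^2\ge1$. A probability is *negligible* if it is $O(n^{-c})$ for some $c>0$. It is *overwhelming* if its complement is $O(n^{-C})$ for every $C$. A path has at most $1/\kappa=n^{o(1)}$ nodes, so negligible probabilities may be summed along it.

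With overwhelming probability, all $M_i$ and $|Y_i|$ are at most $\log^2n$, at least $n/4$ observations are out of bag, and

$$\Big|\frac1n\sum_iw_i\,g(Y_i)\mathbf 1_F(X_i)-\Big(\frac1n\sum_iw_i\Big)\mathbb E[g(Y)\mathbf 1_F(X)]\Big|\le n^{-1/3}.\tag{1}$$

Here $w_i$ is $M_i$, $M_i^2$, or $\mathbf 1\{M_i=0\}$; the function $g(y)$ is $1$, $y$, $y^2$, or any $\mathbf 1\{y\le e\}$; and $F$ is any box restricting at most $s+1/\kappa$ coordinates. This follows from truncation and the Vapnik–Chervonenkis inequality, because these boxes have VC dimension $n^{o(1)}$. We call these bounds *regularity*. On boxes of volume at least $\kappa/2$, they give counts and second moments to relative error $O(n^{-1/4})$.

The *history* $\mathcal H_d$ consists of the multiplicities, the responses, the relevant and used columns, and the candidate sets, cuts, and children on the path above depth $d$. Let $P_0$ be the law of a column $\xi$ of $n$ independent uniform variables, with the history held fixed. For fresh $j$, let $E_j$ be the event that column $j$ loses at every earlier node where it was a candidate.

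The history constrains the fresh columns only through these separate events. Given $\mathcal H_d$, the fresh columns are therefore independent with laws $P_0(\cdot\mid E_j)$, and $X_0$ is independently uniform on $A_d$. Define

$$R_d:=\sum_{j\text{ fresh}}P_0(E_j^c).$$

For a small constant $\eta>0$, always chosen last, call the history *good* if its columns are regular, all earlier winning absolute scores are at least $(1-\eta)z$, and $R_d\le m^\eta/2$. By Lemma 2 below, Markov's inequality, and induction, every history on the path is good outside a negligible event.

Finally, let $\ell(t):=\log(t/(1-t))$. If $A_d$ has in-bag count $N_d$, put $a_d:=\max\{\rho,k/N_d\}$ and $L_d:=2\ell(1-a_d)$. The lemmas are stated and proved after the main arguments.

### Proof of Proposition 1

Part (a) is contained in Lemma 2. For a fresh cut with column $\xi$, let $J_0$ be the interval retained by the path. Let $Q=|J_0|$ and

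$$Z:=\frac{\sum_ir_i^d(\mathbf 1\{\xi_i\in J_0\}-Q)}{\sqrt{Q(1-Q)}}.\tag{2}$$

Lemmas 1 and 2 give $\big||Z|/z-1\big|\le2\eta$. Set $\lambda_0=0$, leave $\lambda_d$ unchanged at other cuts, and at fresh cuts put

$$\lambda_{d+1}:=\lambda_d+Z\sqrt{\frac{\bar M(1-Q)}{nQ|A_d|V(A_d)}}.$$

Define $\tau_d:=z^{-1}\lambda_d\sqrt{n|A_d|V(A_d)/\bar M}$. Part (c) follows with $u_d=Z/z$, because $|A|V(A)$ decreases when $A$ shrinks. In particular, $|\tau_d|\le(1+\delta)\omega_d$.

A *test box* is a box $F\subset A_d$ of volume at least $\kappa/2$ obtained by further restricting the relevant coordinates and at most one used coordinate. Put $\chi_F=1$ if a used coordinate is further restricted, and $\chi_F=0$ otherwise. For small $\delta'>0$, we show by induction that all test boxes satisfy

$$\Big|\sum_iM_iY_i\mathbf 1_F(X_i)-\lambda_d\,n|F|V(F)\Big|\le2\delta'z\,(1+\chi_F+\omega_d)\sqrt{V_+\bar Mn|F|}.\tag{3}$$

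At the root, this follows from (7) below, applied to the normalized sums after truncating and recentering $Y_i$.

Suppose that (3) holds at depth $d$. The children of an admissible relevant or used cut are test boxes. By (1), the absolute score of the cut is

$$(1+O(n^{-1/4}))\sqrt{\frac{n|A_d|\,\pi(1-\pi)}{\bar MV(A_d)}}\;|\bar Y_{A_L}-\bar Y_{A_R}|.$$

By (3), this equals $z|\tau_d|\beta+O(\delta'(1+K)z)$, uniformly in $\pi$. This proves (b) for small $\delta'$, so the next cut is relevant or fresh. A relevant cut preserves (3), because the new test boxes are among the old ones.

After a fresh cut, each test box has the form $F'=F\cap\{\xi\in J\}$ for an old test box $F$. Either $J=J_0$, or $J\subset J_0$ and $\chi_F=0$. Its sum is $|J|$ times the sum over $F$, plus

$$D:=\sum_iM_iY_i\mathbf 1_F(X_i)\,(\mathbf 1\{\xi_i\in J\}-|J|).\tag{4}$$

Compute moments under $P_0$ with the intervals held fixed. The covariance of $\mathbf 1\{\xi_i\in J\}$ and $\mathbf 1\{\xi_i\in J_0\}$ is $|J|(1-Q)$. Hence (1) gives, up to factors $1+O(n^{-1/4})$,

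$$\operatorname{Cov}_0(D,Z)\,Z=(\lambda_{d+1}-\lambda_d)\,n|F'|V(F'),\qquad \operatorname{Var}_0D=(1-|J|)\,\bar Mn|F'|V(F').$$

Lemma 3 bounds $|D-\operatorname{Cov}_0(D,Z)Z|$ by $\delta'z\sqrt{\operatorname{Var}_0D}$. The factors $1+O(n^{-1/4})$ are absorbed because $|\operatorname{Cov}_0(D,Z)|\le\sqrt{\operatorname{Var}_0D}$. Thus (3) holds for $F'$ with the term in parentheses replaced by

$$\sqrt{|J|}\,(1+\chi_F+\omega_d)+\sqrt{1-|J|}.$$

This is at most $1+\chi_F+\omega_{d+1}$ if $J=J_0$, and at most $2+\omega_{d+1}$ otherwise. The induction is complete. ∎

### Proof of Theorem 1

We start with (c). If $\rho>0$, then $Q_d\le1-\rho+o(1)$. The fixed point $\sqrt{1-Q}/(1-\sqrt Q)$ of the recursion for $\omega$ increases with $Q$. Therefore $\omega_d\le1/\beta_c(\rho)+o(1)$ along the whole path. By Proposition 1, a winning relevant cut satisfies

$$(1+\delta)\,\omega_d\,\beta\ge1-2\delta.$$

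For small $\delta$, this proves the claim on the path of $X_0$ outside a negligible event. In a regular tree, $X_0$ visits each node with probability at least $\kappa/2=n^{-o(1)}$. The claim therefore holds for the whole tree.

For (a) and (b), put $L:=1$ if $\rho>0$ and $L:=\log(1/\kappa)$ if $\rho=0$. Given constants $H$, $K$, and $h$, let $T$ be the first depth $d$ at which one of the following occurs:

1. $\beta^*(A_d)\le\beta_c(\rho)+\varepsilon$;
2. $d\ge HL$;
3. $\omega_d>K$, or $|A_d|<1/K$, or $R_d>L_d/\sqrt h$.

We choose $H$ large, then $K$ large and $h$ small, and then $\delta$ and $\eta$ small. The constants below do not depend on these choices. We also stop if a negligible exceptional event occurs, which changes the expectations below by $o(1)$. Before $T$, the node is internal and $L_d/L$ is bounded above and below.

#### Bounding the Number of Productive Cuts

Let $\beta_d$ be the contrast of the cut at depth $d$. Given the tree, $V(A_d)$ is a bounded martingale whose increments have conditional variance $\beta_d^2V(A_d)^2$. Hence $\mathbb E\sum_d\beta_d^2\le(V_+/V_-)^2$. Call a cut *productive* if $\beta_d\ge\varepsilon/4$. The expected number of productive cuts is thus bounded.

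Let $\tau_*:=1/(\beta_c(\rho)+\varepsilon/2)$, and let $d<T$. On each relevant covariate, the largest admissible contrast is within $o(1)$ of the largest contrast with $\rho\le\pi\le1-\rho$. Indeed, $\beta$ is equicontinuous in $\pi$ and is $O(\sqrt{\pi(1-\pi)})$. Proposition 1 now gives two facts.

- If $|\tau_d|<\tau_*$, any winning relevant cut has $\beta_d\ge(1-2\delta)/\tau_*$ and is productive.
- If $|\tau_d|\ge\tau_*$, the covariate with the largest contrast is a candidate with probability at least $c_0$. It then beats every irrelevant candidate, and the winning cut is productive.

In particular, the expected number of steps before $T$ with $|\tau_d|\ge\tau_*$ is bounded. So is the expected number of relevant cuts before $T$.

#### Bounding the Waiting Time

Fix $\rho<q_1<q_2<1/2$ with $\beta_c(q_2)\le\beta_c(\rho)+\varepsilon/4$. Let $Q$ and $\tau'$ be the values that would result if the best fresh cut were taken. Call that cut *favorable* if $1-Q\in[q_1,q_2]$ and $Z\tau_d\ge0$. Lemma 4 gives

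$$\Pr(\text{favorable}\mid\mathcal H_d)\ge\frac{c_1}L,\qquad \mathbb E\big[\sqrt{1-Q}+\log(1/Q)\mid\mathcal H_d\big]\le\frac{C_1}L.\tag{5}$$

For the second bound, average first over the side containing $X_0$. At a cut $t$, this gives at most $4e^{-|\ell(t)|/2}$. Its mean over the uniform part of the law in Lemma 4 is $O(1/L_d)$, and its value near the ends is $O(e^{-L_d/4})$.

Suppose that $|\tau_d|<\tau_*$. A favorable cut with $q=1-Q$ increases $|\tau|$ by at least

$$\sqrt q\,\big(1-\delta-\beta_c(q)\tau_*\big)\ge g$$

for a constant $g>0$. Any fresh cut decreases $|\tau|$ by at most $(\tau_*+2)\sqrt{1-Q}$. Let $f(\tau):=\exp(\theta\min\{|\tau|,\tau_*+g\})$. For a large enough constant $\theta$, (5) yields

$$\mathbb E[f(\tau')-f(\tau_d)\mid\mathcal H_d]\ge\frac{f(\tau_d)}L\big\{c_1(e^{\theta g}-1)-C_1\theta(\tau_*+2)\big\}\ge\frac1L.$$

Moreover, $\tau_{d+1}=\tau'$ unless the cut taken is productive. With $C_2:=(1+\sup f)/c_0$, it follows that

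$$\mathbb E\big[f(\tau_{d+1})-f(\tau_d)+C_2\mathbf 1\{\text{productive}\}\mid\mathcal H_d\big]\ge1/L.\tag{6}$$

The second fact above gives (6) when $|\tau_d|\ge\tau_*$ as well. Summing over $d<T$ shows that $\mathbb ET=O(L)$. Stopping condition 2 therefore has probability $O(1/H)$.

By (5) and the bound on the number of relevant cuts, $\mathbb E\omega_T$ and $\mathbb E\log(1/|A_T|)$ are $O(H)$. By Lemma 2, $\mathbb ER_T\le HL+1$. Condition 3 thus has probability $O(H/\log K+H\sqrt h)$. Both probabilities can be made arbitrarily small, which proves (a) and the depth bounds.

Finally, contrasts are bounded, so $|\tau_d|$ is bounded below whenever a relevant cut wins. Proposition 1(b) then shows that the winning contrast is within $O(\delta)+o(1)$ of the best among the candidates. This proves (b). ∎

### Proof of Theorem 2

With overwhelming probability all $B$ trees are regular. Then every leaf mean is $O(n^{-1/4})$, and hence so are $\hat\varphi$ and all out-of-bag predictions. Each leaf $A$ contains between $k/5$ and $4k$ out-of-bag observations. Their empirical response distribution is uniformly within $o(1)$ of $F_A(e):=\Pr(Y\le e\mid X\in A)$.

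The functions $F_A$ are equicontinuous. Therefore $\hat F_E(\cdot\mid X_0)$ is uniformly within $o(1)$ of a mixture of the $F_A$ over the $B$ leaves containing $X_0$, with mixing weights at most $20/B$.

In case (b), Theorem 1(c) shows that with probability tending to one a tree has no first relevant cut on any path. By Markov's inequality, a fraction $1-o_P(1)$ of the $F_A$ equal the unconditional distribution. This proves (b).

For consistency, it suffices to show that the leaf $A$ of $X_0$ in one tree satisfies $\mathbb E\operatorname{Var}(\sigma^2(X)\mid X\in A)\to0$. This is because $\sigma\mapsto\Pr(\sigma W\le\cdot)$ is continuous in the supremum norm. Refining a partition cannot increase its average within-cell variance, so we may stop each path early.

In case (a), rescale the $j$th side of a box $A$ to $[0,1]$, and let $\tilde f_j$ be $f_j$ centered on that side. By Definition 1, $|\int_0^t\tilde f_j|\le V_+\beta^*(A)/2$ for every $t$. Integration by parts gives

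$$\operatorname{Var}(\sigma^2(X)\mid X\in A)=\sum_j\int_0^1\tilde f_j^{\,2}\le\tfrac12V_+\beta^*(A)\sum_j\mathrm{TV}(f_j).$$

Since $\beta_c(0)=0$, Theorem 1(a) proves consistency.

In case (c), the contrast at the root is uniquely maximized by the cut $x_1=1/2$, where it equals $(V_2-V_1)/(V_2+V_1)$. This exceeds $\beta_c(\rho)$ exactly when the stated inequality holds. In that event, Theorem 1(a) and (b) show that the path contains a relevant cut with probability tending to one, and that the first such cut converges to $1/2$. Consistency follows. Under the reverse inequality, part (b) applies, and its limit differs from both conditional distributions because its variance does. ∎

### Supporting Lemmas

We use three published tools.

*Empirical processes.* Consider sums $\Sigma_\vartheta$ of $n$ independent centered terms bounded by $b$, with $\operatorname{Var}\Sigma_\vartheta\le v$, indexed by a VC-type class with fixed characteristics. Put $\Lambda:=\log(2+nb^2/v)$. Then $\mathsf m:=\mathbb E\sup|\Sigma_\vartheta|\le C(\sqrt{v\Lambda}+b\Lambda)$ (Giné and Guillou, 2001; the symmetrization proof needs only independence). Moreover, by Klein and Rio (2005),

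$$\Pr(\sup|\Sigma_\vartheta|>\mathsf m+x)\le\exp\{-x^2/(2v+4b\mathsf m+3bx)\}.$$

If $b=n^{-1/2+o(1)}$ and $v$ is constant, then $\mathsf m=o(z)$. For fixed $u>0$, this gives

$$\Pr(\sup|\Sigma_\vartheta|>uz)\le m^{-u^2/v+o(1)}.\tag{7}$$

Our classes are built from indicators of boxes in at most $s+2$ specified coordinates, using a fixed number of products and linear combinations, so they are of VC type. The choice of a used coordinate costs a union bound over $n^{o(1)}$ possibilities.

*Gaussian concentration.* A centered Gaussian process with variances at most $v$ has a supremum that exceeds its mean by $x$ with probability at most $e^{-x^2/(2v)}$ (the Borell–TIS inequality).

*Gaussian coupling.* A sum of independent centered vectors in $\mathbb R^q$, each of norm at most $b$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Cq^3\exp\{-x/(Cq^3b)\}$ (Zaitsev, 1987, with Strassen's theorem).

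Put $\zeta:=n^{-1/100}$ and $\mathcal T_l:=\{t\in[a_l,1-a_l]:\ell(t)\in\zeta^3\mathbb Z\}$. Distances between thresholds are measured on the $\ell$ scale. For a column $\xi$, let $Z_l(t)$ be (2) at depth $l$ with $J_0=[0,t]$.

**Lemma 1.** *Given a good history, a $P_0$ column can be coupled with a centered Gaussian array $G_l(t)$, $l\le d$, $t\in\mathcal T_l$, having*

$$\operatorname{Cov}(G_l(t),G_{l'}(t'))=\langle r^l,r^{l'}\rangle\,e^{-|\ell(t)-\ell(t')|/2},\tag{8}$$

*so that the following holds with overwhelming probability. The admissible thresholds at depth $l$ are within Hausdorff distance $2\zeta^3$ of $\mathcal T_l$. Whenever an admissible $t$ and $t'\in\mathcal T_l$ are that close, both $S_l(t)$ and $Z_l(t)$ are within $\zeta$ of $G_l(t')$.*

**Proof.** Direct calculation shows that the $Z_l(t)$ have covariance (8). Their summands are bounded by $n^{-1/2+o(1)}$. On the grids they form a vector of dimension at most $n^{0.03+o(1)}$, whose summands have norm at most $n^{-0.48}$. Apply the Gaussian coupling with $x=\zeta/3$.

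Increments of $Z_l$ over distance $2\zeta^3$ have variance at most $2\zeta^3$. The empirical process bounds make them uniformly smaller than $\zeta/3$ with overwhelming probability. The same bounds give $|\hat t-t|\le n^{-1/3}$ for all $t$, and $|Z_l|\le\log n$ on $[\kappa/2,1-\kappa/2]$. The first of these proves the Hausdorff claim. Since $\sum_ir_i^l=0$, we have $S_l(t)=Z_l(t)\sqrt{t(1-t)/(\hat t(1-\hat t))}$, which proves the rest. ∎

Each $G_l$ is a stationary Ornstein–Uhlenbeck process sampled on an interval of length $O(\log n)$. Hence $G_l^*:=\max_t|G_l(t)|$ has mean $o(z)$. Gaussian concentration and the tail at a single point give

$$\Pr(G_l^*>uz)=m^{-u^2+o(1)}.\tag{9}$$

In particular, $P_0(E_j)\ge1/2$ for every fresh $j$ when the history is good.

**Lemma 2.** *We have $\mathbb E\max_{l\le d}R_l\le d$. Given a good history and the current candidates, the best fresh absolute score lies in $[(1-\eta)z,(1+\eta)z]$ outside a negligible event.*

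**Proof.** Order outcomes by absolute score and then by the tie-breaking rule. Given the history, only finitely many outcomes are possible. For an outcome $w$, let $\psi(w)$ be the sum over fresh candidates of $P_0(j\text{ beats }w\mid E_j)$. By independence, the probability that none beats $w$ is at most $e^{-\psi(w)}$.

Apply this to the largest $w$ with $\psi(w)>x$. The best fresh outcome $w^*$ then satisfies $\Pr(\psi(w^*)>x)\le e^{-x}$. The overall winner is at least $w^*$, so $R_{l+1}-R_l\le\psi(w^*)$. Summing expectations proves the first claim.

By Lemma 1 and (9), some fresh candidate exceeds $(1+\eta)z$ with probability at most $m^{1-(1+\eta)^2+o(1)}$. The conditional probabilities of exceeding $(1-\eta)z$ sum to at least

$$m^{1-(1-\eta)^2+o(1)}-R_d\ge m^\eta/2.$$

So none exceeds that level with probability at most $\exp(-m^\eta/2)$. ∎

**Lemma 3.** *Let $\eta\le\delta'^2/8$. Given a good history and the current candidates, outside a negligible event the best fresh cut satisfies*

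$$|D-\operatorname{Cov}_0(D,Z)Z|\le\delta'z\sqrt{\operatorname{Var}_0D}$$

*for both sides $J_0$, all test boxes $F$, and all intervals $J\subset J_0$ with $|J|\ge\kappa/2$. Here $Z$ and $D$ are given by (2) and (4).*

**Proof.** The variable $D^\perp:=(D-\operatorname{Cov}_0(D,Z)Z)/\sqrt{\operatorname{Var}_0D}$ is uncorrelated with $Z$ and has variance at most one. Thus $Z\pm\delta'D^\perp$ has variance at most $1+\delta'^2$, and its summands are bounded by $n^{-1/2+o(1)}$.

The best fresh cut has $|Z|\ge(1-2\eta)z$. A violation would therefore give $|Z\pm\delta'D^\perp|>(1+3\delta'^2/4)z$ for one choice of sign. By (7) and a union bound over columns, this has conditional probability at most

$$m^{\,1-(1+3\delta'^2/4)^2/(1+\delta'^2)+o(1)},$$

which is negligible. ∎

**Lemma 4.** *Fix a small $h>0$, and then a sufficiently small $\eta$. Condition on a good history with $R_d\le L_d/\sqrt h$ and on the current candidates. There is a random pair $(t^*,s^*)\in\mathcal T_d\times\{\pm1\}$ such that, outside a negligible event, the best fresh cut has sign $s^*$ and lies within $2h$ of $t^*$. The point $t^*$ lies within $h$ of an end of $\mathcal T_d$ with probability $O(\sqrt h)$. Otherwise the pair is uniform over the remaining grid points and both signs. The implied constant depends only on $\rho$.*

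**Proof.** Put $y_0:=(1-2\eta)z$. We first record two estimates for one Gaussian column.

Call it *split-peaked* if $|G_d(t)|>y_0$ and $|G_l(t')|>y_0$ for some $l\le d$ and some $t,t'$ at distance at least $h$, or if $G_d$ takes values both above $y_0$ and below $-y_0$. The corresponding signed sums of two entries have variance at most $2+2e^{-h/2}$. For small $\eta$, Gaussian concentration gives

$$\Pr(\text{split-peaked})\le m^{-2(1-2\eta)^2/(1+e^{-h/2})+o(1)}\le m^{-1-c}.\tag{10}$$

Next, the density of $G_l^*$ at $y>0$ is $\phi(y)\Gamma(y)$, where $\phi$ is the standard normal density and $\Gamma$ is nondecreasing, as in Chernozhukov et al. (2015). To see this, condition on one of the variables $G=\pm G_l(t)$ equaling $y$. Each remaining constraint becomes $G'-\varrho G\le(1-\varrho)y$, where $\varrho=\operatorname{Corr}(G,G')$, and it relaxes as $y$ grows. The density is consequently at most $(y+1)\Pr(G_l^*>y)$. Uniformly over $y\ge y_0$,

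$$\Pr(|G_l^*-y|\le2\zeta)\le\zeta\,m^{-1+4\eta+o(1)}.\tag{11}$$

*Reduction to Gaussian columns.* Define $\tilde E_j$ like $E_j$, with $G_l^*$ in place of the column's best absolute score. By Lemma 1 and (11), $\sum_j\Pr(E_j\triangle\tilde E_j)$ is negligible. Condition each coupled pair on $E_j\cap\tilde E_j$. Up to negligible total variation, this couples the actual fresh candidates with independent Gaussian columns conditioned on the events $\tilde E_j$.

By (9) and (11), two columns have maxima above $y_0$ and within $2\zeta$ of each other with probability at most $\zeta m^{8\eta+o(1)}$. This is negligible for small $\eta$. By (10), so is the probability that any column is split-peaked. The actual and Gaussian winners therefore have the same column and sign, and their locations are within $2h$. It remains to study the Gaussian winner, which exceeds $y_0$ by Lemma 2.

*Uniformity away from the ends.* For column $j$, consider the event that $\tilde E_j$ holds and $|G_d|$ is maximized at $t$, with a given sign and a value in a given subset of $(y_0,\infty)$. Localize this event by imposing the maximality and the constraints only at points within $h$ of $t$. The two events differ only if the column is split-peaked. At most $1+L_d/h$ locations can satisfy their localized events at once. By (10), the total error over all locations and columns is negligible.

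If $t$ is farther than $h$ from the ends of $\mathcal T_d$, its neighborhood lies in every earlier grid, because $a_l\le a_d$. By (8), the probability of the localized event then depends on neither $t$ nor the sign. Whether column $j$ beats the other, independent columns depends only on its maximum value. The winner is thus uniform on these locations and signs, up to negligible total variation.

*Mass near the ends.* Let $\Psi(y)$ be the number of fresh candidates times $\Pr(G_d^*>y)$. Define $\Psi_\partial(y)$ in the same way, using only points within $h$ of the ends. The grid contains at least $L_d/(4h)$ translates of an end window, separated from each other by at least $h$. Stationarity, Bonferroni's inequality, and (10) give

$$\Psi_\partial(y)\le(8h/L_d)\,\Psi(y)+O(n^{-c}),\qquad y\ge y_0.$$

By (9), we can choose $y\ge y_0$ with $\Psi(y)=3L_d/\sqrt h$. Under the conditioning, no candidate exceeds $y$ with probability at most

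$$\exp\{-\Psi(y)+R_d+o(1)\}\le e^{-L_d/\sqrt h}=O(\sqrt h),$$

because $L_d$ is bounded below by a positive constant depending on $\rho$. Some candidate exceeds $y$ near an end with probability at most $3\Psi_\partial(y)=O(\sqrt h)$. If neither event occurs, the winner is away from the ends. ∎
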